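\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rate}{rate}

\begin{document}
\title{Robust event-triggered bipartite consensus of general linear agents with arbitrarily prescribed inter-event times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct an integral-type event-triggered protocol for bipartite consensus in which each agent prescribes its minimum inter-event time (MIET), however large. The agents are identical stabilizable linear systems, possibly exponentially unstable, on a fixed structurally balanced digraph with a spanning tree. They measure their own states, share a clock, and exchange time-stamped messages of twice the state dimension with bounded delays. They use no identifiers and no global information about the graph. Without perturbations, and with zero or sufficiently fast decaying thresholds, the disagreement decays at the asymptotic exponential rate of the local state feedback, whatever the graph and the MIETs. With zero thresholds and no forced broadcasts, only finitely many broadcasts occur. Under bounded disturbances and measurement noise the disagreement stays bounded, with an almost linear gain. The key idea is to use the growth of an unstable disagreement as the timer that switches between maximum and minimum updates.
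\end{abstract}

\begin{IEEEkeywords}
bipartite consensus, minimum inter-event time, integral-based event-triggered control, unstable linear agents, signed digraphs.
\end{IEEEkeywords}

\section{Introduction}
Consensus is a basic task in the coordinated control of multi-agent systems (MASs): agents that interact only with their neighbors must converge to a common trajectory. When some interactions are antagonistic, the network is a signed graph. The natural goal is then bipartite consensus, in which two groups follow opposite trajectories \cite{A}.

Communication is usually a scarce resource. In event-triggered control an agent transmits only when a local condition is violated \cite{DFJ}, and for general linear agents its neighbors run a model-based predictor between transmissions \cite{GCC}. The quantity that a communication device must accommodate is the minimum inter-event time (MIET). A design should therefore combine exact consensus with a MIET that is as large as possible.

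Integral-based triggering was introduced in \cite{MGM}, and it yields consensus of linear agents with a positive MIET \cite{ZLW}. Chung, Trinh and Choi \cite[Theorem III.5]{CTC} proved the bipartite version for stabilizable agents on a connected, undirected, structurally balanced graph with Laplacian $L$. Their feedback gain depends on $\lambda_2(L)$, and the MIET guaranteed by their proof is less than $1/(2\|L\|^2)$. The theorem gives no convergence rate and does not cover disturbances or delays.

Several of these restrictions have been removed elsewhere. Adaptive protocols avoid global information on undirected \cite{CL} and directed graphs \cite{LSTK}, and Qian and Wan \cite{QW} combined this property with a uniform positive MIET. Positive MIETs have also been obtained by a dwell time \cite{LCDH}, under disturbances \cite{ZLYL}, and for distributed observers \cite{LLL}. These results assert that some positive MIET can be guaranteed. The MIET can be designed for single integrators \cite{BN}. Abdessameud and Tayebi \cite{AT} allow arbitrarily long bounded communication gaps in a leader-following problem, provided that the leader has purely imaginary spectrum.

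Exponentially unstable agents are the real obstacle, because their disagreement grows while they are silent. For static linear protocols in discrete time, the admissible instability is limited by the Laplacian spectrum \cite{YX}. The graph-independent design of \cite{SF} excludes exponential instability, and the recent result \cite{CLH} on switching networks bounds it in terms of the network. With exact data, one can avoid such limits by computing a consensus value in finitely many steps, using minimal polynomials \cite{SH,HZXHR} or min-max iterations \cite{TV,CM}. For unstable agents, however, one computation is not enough: an arbitrarily small later disturbance grows without bound unless agreement is restored again and again. We are not aware of an earlier protocol that achieves this on an unknown digraph with an arbitrary MIET.

\textit{Statement of contributions:} We consider identical stabilizable agents with a common clock and bounded delays, on a fixed structurally balanced digraph with a spanning tree. The precise result is Theorem \ref{T-main}.
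\begin{enumerate}
\item We design one protocol that achieves bipartite consensus on all these graphs for \emph{all} prescribed MIETs $\tau_1,\dots,\tau_N>0$, whenever the thresholds and perturbations tend to zero. An agent needs only the model $(A,B)$, its own state, and the messages and signs on its incoming edges.
\item The asymptotic convergence rate is limited only by the local feedback and by the decay of the thresholds and perturbations. It does not deteriorate with the graph, the delays or the MIETs. If thresholds and perturbations vanish and no broadcasts are forced, then communication stops in finite time.
\item Thresholds and perturbations of size $\rho$ produce an ultimate disagreement of at most $C\rho\exp(C\sqrt{|\log\rho|})$, and of at most $C\rho$ on strongly connected graphs. Channel noise is included for senders with a finite maximum inter-event time.
\end{enumerate}
The protocol is nonlinear, and Proposition \ref{P-linear} shows that a fixed linear periodic protocol cannot replace it. Compared with \cite{CTC}, the messages are twice as long and the limit need not be the signed average. The constants, unlike the rate, depend on $N$, the delays and the MIETs.

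We borrow the controller structure of \cite{SS}, the lifting of a signed graph to two unsigned copies \cite{H}, and the time-stamped predictors and triangular reduction of \cite{AT}. Alternating maximum and minimum phases appear in \cite{TV}, where the phase length is set from the known size of the network. The new ingredient is to choose between maximum and minimum according to the \emph{size of the gap} between the two values compared. A gap in an unstable mode grows exponentially, so its logarithm acts as a timer. Lemma \ref{L-key} shows that every gap well above the noise level is eliminated, although the agents know neither that level nor the size of the network.

Section II fixes the notation and the problem. Section III contains the protocol and its analysis. Section IV works out an example, and Section V concludes.

\section{Preliminaries}
\subsection{Notations}
We write $\N=\{0,1,\dots\}$, $r_+=\max\{r,0\}$ and $\log_+r=\log\max\{r,1\}$. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, and $[v]_\ell$ is the $\ell$th entry of $v$. For a function $f\geq0$ and numbers $C\ge 1$, $\rho>0$, put
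\[
\rate(f):=\liminf_{t\to\infty}\frac{-\log f(t)}{t},\qquad
\gamma_C(\rho):=C\rho\exp\big(C\sqrt{|\log\rho|}\big),
\]
with $\log0=-\infty$. The gain $\gamma_C$ is almost linear: for each $\alpha\in(0,1)$ it is bounded by a multiple of $\rho^{1-\alpha}+\rho^{1+\alpha}$. Since $|\log\gamma_C(\rho)|\le C'(1+|\log\rho|)$, sums and compositions of such gains are bounded by gains of the same form.

\subsection{Graphs}
Let $\cG=(\cV,\cE,\cW)$ be a signed digraph without self-loops on $\cV=\{1,\dots,N\}$, $N\ge2$. Here $(j,i)\in\cE$, or equivalently $w_{ij}\neq0$, means that $i$ receives the broadcasts of $j$. A \emph{root} is a vertex from which every vertex can be reached by a directed path. The graph has a \emph{spanning tree} if it has a root, and it is \emph{strongly connected} if all vertices are roots. Every in-neighbor of a root is a root.

The graph is \emph{structurally balanced} if there are $\sigma_i\in\{1,-1\}$ with $\sgn(w_{ij})=\sigma_i\sigma_j$ for all $(j,i)\in\cE$. The agents do not know the $\sigma_i$.

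\subsection{Problem formulation}
The agents obey
\begin{equation}\label{E-plant}
\dot x_i(t)=Ax_i(t)+Bu_i(t)+d_i(t),\qquad x_i(t)\in\R^n,\quad u_i(t)\in\R^m,
\end{equation}
where $d_i$ is a disturbance. Agent $i$ knows the time $t$ and measures $x_i(t)+\nu_i(t)$, where $\nu_i$ is noise. It broadcasts time-stamped messages at the triggering times $0=t^i_0<t^i_1<\cdots$. A message sent by $j$ at time $t$ reaches its out-neighbor $i$ with an additive error $\mu_{ij}(t)$, after a delay in $[0,\delta)$. The bound $\delta>0$ is arbitrary and unknown to the agents. The functions $d_i,\nu_i,\mu_{ij}$, called \emph{perturbations}, are bounded and measurable. The setting of \cite{CTC} is the case of an undirected graph with no perturbations and no delays.

We measure performance by
\[
\Delta(t):=\max_{i,j}\|\sigma_ix_i(t)-\sigma_jx_j(t)\|+\max_i\|u_i(t)\|.
\]
Thus $\Delta(t)\to0$ means bipartite consensus with vanishing inputs. Given any $\tau_1,\dots,\tau_N>0$, we seek a protocol with $t^i_{k+1}-t^i_k\geq\tau_i$ for which $\Delta$ is bounded, and tends to zero if the perturbations do. As in \cite{CTC}, the protocol should be \emph{diffusive}: adding $\sigma_i\xi$ to every $x_i(0)$, with a common $\xi\in\R^n$, should change neither the inputs nor the triggering times. This excludes the trivial solution of steering every agent to the origin.

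\section{Main results}
We first describe the protocol. Agent $i$ has two controller states $\eta_i^\vs\in\R^n$, indexed by a sign $\vs=\pm$. Between the updates defined below,
\begin{equation}\label{E-controller}
\dot\eta_i^\vs=A\eta_i^\vs-\vs Bu_i,\qquad \eta_i^\vs(0)=0,\qquad
u_i=K\chi_i,\qquad \chi_i:=\tfrac12(\eta_i^+-\eta_i^-).
\end{equation}
We call $p_i^\vs:=\vs x_i+\eta_i^\vs$ the \emph{registers} of agent $i$. Their measured values are $\tilde p_i^\vs:=p_i^\vs+\vs\nu_i$. We have
\begin{equation}\label{E-flow}
\dot p_i^\vs=Ap_i^\vs+\vs d_i,\qquad \dot\chi_i=(A-BK)\chi_i,\qquad
x_i=\tfrac12(p_i^+-p_i^-)-\chi_i,
\end{equation}
where the first two equations hold between updates.

\emph{Triggering.} At time $t_k^i$, agent $i$ broadcasts the pair $\tilde p_i^\pm(t^i_k)$. It then monitors the errors and the triggering function
\[
e_i^\vs(t):=e^{A(t-t^i_k)}\tilde p_i^\vs(t^i_k)-\tilde p_i^\vs(t),\qquad
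f_i^k(t):=\int_{t^i_k}^t\big(\|e_i^+(s)\|^2+\|e_i^-(s)\|^2\big)ds-h_i(t)^2 .
\]
The threshold $h_i\geq0$ is any bounded function, and $h_i\equiv0$ is allowed. The next broadcast occurs at
\begin{equation}\label{E-trigger}
t^i_{k+1}:=\min\Big\{\inf\{t\geq t^i_k+\tau_i: f_i^k(t)>0\},\ t^i_k+\bar\tau_i\Big\},
\end{equation}
with $\inf\emptyset=\infty$. The maximum inter-event time $\bar\tau_i\in[\tau_i,\infty]$ is needed only against channel noise.

\emph{Updates.} By the real Jordan form, $QAQ^{-1}=M+\Omega$, where $Q$ is invertible, $\Omega$ is skew-symmetric, $M$ is upper triangular and $M\Omega=\Omega M$. The diagonal entries $a_1,\dots,a_n$ of $M$ are the real parts of the eigenvalues of $A$. All agents use the same decomposition. The matrix $P(t):=e^{-\Omega t}Q$ and its inverse are bounded, and
\begin{equation}\label{E-P}
P(t)e^{A(t-s)}=e^{M(t-s)}P(s).
\end{equation}
For $a>0$ and $v\in\R$, define
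\begin{equation}\label{E-rule1}
\varphi_a(t,v):=\begin{cases}v&\text{if } v\neq0\text{ and } v\cos\sqrt{\big|\log|v|\big|}>0,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
For $a\leq0$, $k\in\N$ and $t\in J_k:=(k^2,(k+1)^2]$, define
\begin{equation}\label{E-rule2}
\varphi_a(t,v):=\begin{cases}
\max\{v,0\}&\text{if } k\equiv1 \pmod 3\text{ and }|v|\leq e^{-\sqrt k},\\
\min\{v,0\}&\text{if } k\equiv2 \pmod 3\text{ and }|v|\leq e^{-\sqrt k},\\
v/2&\text{otherwise.}\end{cases}
\end{equation}
For $v\in\R^n$, let $\Phi(t,v)\in\R^n$ be given by $[P(t)\Phi(t,v)]_\ell=\varphi_{a_\ell}(t,[P(t)v]_\ell)$.

An agent $i$ with $N_i\geq1$ in-neighbors serves them in cyclic order at the times $1/N_i,2/N_i,\dots$. This is a local computation and involves no transmission. Suppose that $j$ is served at time $t$. If no message from $j$ has arrived strictly before $t$, nothing happens. Otherwise, let $t^j_k$ be the largest time stamp of these messages, and form the predictors
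\[
\hat p_{ij}^\vs(t):=e^{A(t-t^j_k)}\big(\tilde p_j^\vs(t^j_k)+\mu_{ij}^\vs(t^j_k)\big).
\]
For both signs $\vs$, the agent sets
\begin{equation}\label{E-update}
\eta_i^\vs(t):=\eta_i^\vs(t^-)+\Phi\Big(t,\ \hat p_{ij}^{\,\vs\sgn(w_{ij})}(t)-\vs\big(x_i(t)+\nu_i(t)\big)-\eta_i^\vs(t^-)\Big).
\end{equation}
We call this an \emph{update} of the edge $(j,i)$. If an update and a broadcast coincide, the update is performed first.

The serving times form a fixed discrete set, and between two of them the states solve a linear equation that does not involve the broadcasts. Hence the closed loop has a unique solution on $[0,\infty)$. By \eqref{E-trigger} we have $t^i_{k+1}-t^i_k\geq\tau_i$, so neither chattering nor genuine Zeno behavior occurs. The task is to prove convergence with no condition on the $\tau_i$.

\begin{assum}\label{A-main}
The pair $(A,B)$ is stabilizable, and $K$ is any matrix for which $A-BK$ is Hurwitz. The digraph $\cG$ is structurally balanced and has a spanning tree. If $\bar\tau_j=\infty$, then $\mu_{ij}\equiv0$ for all $i$.
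\end{assum}

Let $-\lambda_K<0$ be the largest real part of an eigenvalue of $A-BK$. For $t\in\R$, put
\[
\eps(t):=\sup_{s\geq t_+}\max_{i,j}\big\{\|d_i(s)\|,\|\nu_i(s)\|,\|\mu_{ij}(s)\|,h_i(s)\big\}.
\]
This function is nonincreasing, and we denote its limit by $\eps(\infty)$. Let $\Theta$ be $\delta+1$ plus the largest finite number among the $\tau_i$ and $\bar\tau_i$. Set
\[
I_t:=[(t-\Theta)_+,t],\qquad T_*:=2N\Theta,\qquad \kappa:=\lceil N^2(\Theta+1)\rceil,\qquad m_0:=N+\kappa.
\]
Every edge is updated in every interval $(t,t+\Theta]$ with $t\geq0$. A closed interval of length $\Theta$ contains at most $\kappa$ updates in the whole network. The positive constants $c,C,C_0,C_1,\dots$ depend only on $A,B,K,Q,N,\delta$ and the $\tau_i,\bar\tau_i$. The values of $c$ and $C$ may change from line to line.

Our first lemma says that, even after a long silence, a predictor is as good as a recent sample.

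\begin{lem}\label{L-recent}
For every update of an edge $(j,i)$ at a time $t$ there is $s\in I_t$, $s<t$, such that for both signs
\[
\|\hat p^\vs_{ij}(t)-e^{A(t-s)}p_j^\vs(s)\|\leq C\eps(t-\Theta).
\]
\end{lem}
\begin{proof}
Let $t^j_k$ be the time stamp used, and put $t':=\max\{t^j_k,t-\delta\}<t$. Then $t'<t^j_{k+1}$, since otherwise the next message would have arrived before $t$. If $t'<t^j_k+\tau_j$, take $s=t^j_k$, where $e_j^\pm(s)=0$. Otherwise \eqref{E-trigger} gives $f_j^k(t')\leq0$, so some $s\in[t'-\tau_j,t']$ satisfies $\|e_j^+(s)\|^2+\|e_j^-(s)\|^2\leq h_j(t')^2/\tau_j$. In both cases $s\in I_t$ and
\[
\hat p^\vs_{ij}(t)=e^{A(t-s)}\big(p_j^\vs(s)+\vs\nu_j(s)+e_j^\vs(s)\big)+e^{A(t-t^j_k)}\mu^\vs_{ij}(t^j_k).
\]
If $\bar\tau_j=\infty$, the last term vanishes. If not, then $t-t^j_k\leq\delta+\bar\tau_j\leq\Theta$. The estimate follows.
\end{proof}

We will reduce the closed loop to scalar systems of the following type.

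\begin{defn}\label{D-scalar}
Let $a\in\R$, and let $\omega:\R\to[0,\infty)$ be nonincreasing and constant on $(-\infty,0]$. A \emph{scalar network} with exponent $a$ and error $\omega$ is a family of right-continuous functions $y_1,\dots,y_N:[0,\infty)\to\R$ with the following properties. Between the updates of agent $i$, the function $y_i$ is absolutely continuous and $|\dot y_i-ay_i|\leq\omega$ almost everywhere. At an update of $(j,i)$ at time $t$, there are $q\in\R$ and $s\in I_t$, $s<t$, such that
\begin{equation}\label{E-scalar}
y_i(t)=y_i(t^-)+\varphi_a(t,v),\qquad v:=q-y_i(t^-),\qquad |q-e^{a(t-s)}y_j(s)|\leq\omega(t).
\end{equation}
The \emph{spread} of the network is $D(t):=\diam\{e^{a(t-r)}y_j(r): j\in\cV,\ r\in I_t\}$.
\end{defn}

Fix a scalar network. At each update,
\begin{equation}\label{E-jump}
|\varphi_a(t,v)|\leq|v|\leq D(t)+\omega(t).
\end{equation}
Each update can be written, possibly in several ways, as $y_i(t)=F(y_i(t^-),q)$, where $F(y,q)$ is one of
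\[
y,\qquad q,\qquad \max\{y,q\},\qquad\min\{y,q\},\qquad (y+q)/2.
\]
We call $F$ a \emph{description} of the update. Put $g(T):=e^{aT}$ if $a>0$, and $g(T):=1+T$ if $a\leq0$.

\begin{lem}\label{L-comparison}
There is $C_0\geq1$ with the following property. Let $t_0\geq0$ and $\rho\geq\omega(t_0-\Theta)$, and choose a description of each update after $t_0$. Then there are right-continuous functions $z_i$ on $[(t_0-\Theta)_+,\infty)$, constant between the updates of $i$, such that:
\begin{enumerate}
\item[(a)] at each update \eqref{E-scalar} with $t>t_0$, we have $z_i(t)=F(z_i(t^-),z_j(s))$ and
\begin{equation}\label{E-v}
\big|v-e^{a(t-t_0)}\big(z_j(s)-z_i(t^-)\big)\big|\leq2C_0\rho\, g(t-t_0);
\end{equation}
\item[(b)] the sets $Z(t):=\{z_j(r):j\in\cV,\ r\in I_t\}$ satisfy $\#Z(t_0)\leq m_0$ and, for $t\geq t_0$,
\begin{equation}\label{E-D}
D(t)\leq e^{a(t-t_0)}\diam Z(t)+2C_0\rho\, g(t-t_0),\qquad \diam Z(t)\leq D(t_0).
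\end{equation}
\end{enumerate}
Moreover, $\diam Z(t)$ is nonincreasing. If no description is the mean, the sets $Z(t)$ themselves are nonincreasing.
\end{lem}
\begin{proof}
Put $\xi_i(t):=e^{-a(t-t_0)}y_i(t)$. For $r\in I_{t_0}$, let $z_i(r):=\xi_i(r')$, where $r'$ is the last update time of $i$ in $[(t_0-\Theta)_+,r]$, or $r'=(t_0-\Theta)_+$ if there is none. Then $\#Z(t_0)\leq m_0$ and $\diam Z(t_0)\leq D(t_0)$. After $t_0$, define $z_i$ by the recursion in (a). Each new value lies between $z_i(t^-)$ and $z_j(s)$, and equals one of them unless $F$ is the mean. This proves the monotonicity claims. Now let
\[
R(t):=\rho\int_{t_0-\Theta}^te^{-a(r-t_0)}dr+\rho\sum_{r\in(t_0,t]}e^{-a(r-t_0)},
\]
where the sum runs over the updates. We claim that $|\xi_i(t)-z_i(t)|\leq R(t)$. Since $|\dot\xi_i(t)|\leq\rho e^{-a(t-t_0)}$, the claim holds on $I_{t_0}$ and is preserved between updates. If it holds before an update at time $t$, then
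\[
|\xi_i(t^-)-z_i(t^-)|\leq R(t),\qquad |e^{-a(t-t_0)}q-z_j(s)|\leq R(t).
\]
Each $F$ is positively homogeneous and $1$-Lipschitz for the maximum norm, so the claim holds at $t$.

For $a>0$ we have $R(t)\leq\rho\,(e^{a\Theta}/a+\kappa/(1-e^{-a\Theta}))$. For $a\leq0$ and $T=t-t_0$ we have $e^{aT}R(t)\leq\rho\,(\Theta+T+\kappa(1+T/\Theta))$. In both cases $e^{a(t-t_0)}R(t)\leq C_0\rho\, g(t-t_0)$, which gives \eqref{E-v} and \eqref{E-D}.
\end{proof}

The proof does not use the formula for $\varphi_a$. It uses only the descriptions and the bound $\rho$ on the errors up to time $t$. The next lemma is an asynchronous form of the min-max principle of \cite{TV}.

\begin{lem}\label{L-maxmin}
Let $z_1,\dots,z_N$ be real functions that are constant between updates, and let $z_i(t)\in\{z_i(t^-),z_j(s)\}$ at every update in $(t_1,t_2]$. Suppose that $(t_1,t_2]$ contains two disjoint intervals of the form $(t',t'+T_*]$, such that every update in one of them selects the maximum and every update in the other selects the minimum. Then the numbers $z_j(r)$, $j\in\cV$, $r\in I_{t_2}$, are all equal. If $\cG$ is strongly connected, one interval of either kind suffices.
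\end{lem}
\begin{proof}
By symmetry, we may assume that the earlier interval $(t',t'+T_*]$ selects the maximum. All $z_i$ are nondecreasing on $[t',t'+T_*]$. Let $z_*$ be the largest value of a root at time $t'+\Theta$, attained at the root $i_0$. All root values on $I_{t'+\Theta}$ are at most $z_*$. Roots listen only to roots, so their values stay at most $z_*$ until $t_2$.

A vertex at distance $k$ from $i_0$ has value at least $z_*$ on $[t'+(2k+1)\Theta,t'+T_*]$. This is clear for $k=0$. For $k\geq1$, the edge from its predecessor on a shortest path is updated in $(t'+2k\Theta,t'+(2k+1)\Theta]$ with $s>t'+(2k-1)\Theta$, and the claim follows by induction. Since $k\leq N-1$, all values on $I_{t'+T_*}$ are at least $z_*$. Later selections preserve this bound, so the roots equal $z_*$ on $[t'+T_*-\Theta,t_2]$. This settles the strongly connected case.

On the second interval, the same induction from $i_0$ with reversed inequalities shows that all values are at most $z_*$ during its last $\Theta$ time units. Hence they equal $z_*$, and they keep this value until $t_2$.
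\end{proof}

\begin{lem}\label{L-cos}
For each $\Lambda>0$ there is $C_\Lambda$ such that, for every $u\in\R$, the interval $[u,u+C_\Lambda]$ contains a closed interval of length $\Lambda$ on which $\cos\sqrt{|\cdot|}$ does not vanish, and $[u,u+C_\Lambda(1+\sqrt{|u|})]$ contains two such intervals with opposite signs.
\end{lem}
\begin{proof}
The zeros are $\pm(k+\frac12)^2\pi^2$, $k\in\N$, and the sign changes at each of them. They cut $\R$ into one central piece and, for each $k$, two pieces of length $2(k+1)\pi^2$. Only a finite number $n_\Lambda$ of the pieces have length at most $\Lambda$. Hence any interval longer than $(n_\Lambda+2)\Lambda$ meets some piece in length greater than $\Lambda$, which is the first claim.

Among any $2n_\Lambda+2$ consecutive pieces, two adjacent ones are longer than $\Lambda$. A piece containing a point $u'$ has length at most an absolute constant times $1+\sqrt{|u'|}$. Therefore the piece containing $u$ and the next $2n_\Lambda+2$ pieces have total length at most $C_\Lambda(1+\sqrt{|u|})$.
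\end{proof}

We now come to the central estimate. For an unstable mode, the initial spread is forgotten completely after a time that grows only like the square root of its logarithm.

\begin{lem}\label{L-key}
Let $a>0$. There is $C_1\geq1$ such that, for all $t_0\geq0$ and all $\rho>0$ with $\rho\geq\omega(t_0-\Theta)$,
\[
D(t_0+T)\leq C_1e^{aT}\rho\qquad\text{whenever}\qquad T\geq C_1\Big(1+\sqrt{|\log\rho|}+\sqrt{\log_+D(t_0)}\Big).
\]
If $\cG$ is strongly connected, $T\geq C_1$ suffices. If $\omega(t_0-\Theta)=0$, then $D(t)=0$ for all large $t$.
\end{lem}
\begin{proof}
For the moment we also allow $\rho=0$. By \eqref{E-rule1}, each update either keeps $y_i(t^-)$ or adopts $q$. We describe it by $F=y$ or $F=q$ accordingly and apply Lemma \ref{L-comparison}. The sets $Z(t)$ are nonincreasing and have at most $m_0$ points.

Suppose that $b:=\diam Z(t_1)>4m_0C_0\rho$ at some time $t_1\geq t_0$. We show that $Z$ loses a point. The largest gap between consecutive points of $Z(t_1)$ is at least $b/m_0$. It splits $Z(t_1)$ into a lower and an upper part, and we let $\iota$ be the indicator function of the upper part. Consider an update at a time $t>t_1$ with $\iota(z_i(t^-))\neq\iota(z_j(s))$. Then $b/m_0\leq|z_j(s)-z_i(t^-)|\leq b$, and \eqref{E-v} gives
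\[
\big|e^{-a(t-t_0)}v-(z_j(s)-z_i(t^-))\big|\leq2C_0\rho<\frac{b}{2m_0}.
\]
Thus $v$ has the sign of $z_j(s)-z_i(t^-)$, and
\begin{equation}\label{E-timer}
U(t)\leq\log|v|\leq U(t)+\log(4m_0),\qquad U(t):=a(t-t_0)+\log\frac{b}{2m_0}.
\end{equation}
Apply Lemma \ref{L-cos} with $\Lambda=aT_*+\log(4m_0)$ and $u=U(t_1)$, and put
\begin{equation}\label{E-round}
t_2:=t_1+a^{-1}C_\Lambda\big(1+\sqrt{|U(t_1)|}\big).
\end{equation}
Each of the two intervals given by that lemma has the form $[U(t'),U(t')+\Lambda]$. The two corresponding time intervals $(t',t'+T_*]$ are disjoint and lie in $(t_1,t_2]$. By \eqref{E-timer} and \eqref{E-rule1}, an update of the above kind in one of them adopts $q$ exactly when $v>0$, and in the other exactly when $v<0$. So the functions $\iota(z_i)$ are updated by the maximum on one time interval and by the minimum on the other. This is trivially true also for the updates with $\iota(z_i(t^-))=\iota(z_j(s))$. By Lemma \ref{L-maxmin}, $\iota$ is constant on $Z(t_2)$. Hence $Z(t_2)$ is a proper subset of $Z(t_1)$.

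Start with $t_1=t_0$ and repeat this argument. After fewer than $m_0$ rounds we have $\diam Z\leq4m_0C_0\rho$, and from then on \eqref{E-D} gives
\[
D(t)\leq(4m_0+2)C_0\,e^{a(t-t_0)}\rho .
\]
For $\rho=0$ this is the last claim of the lemma.

For $\rho>0$, let $S:=1+\sqrt{|\log\rho|}+\sqrt{\log_+D(t_0)}$. In every round $\rho<b\leq D(t_0)$, so $|\log b|\leq|\log\rho|+\log_+D(t_0)$. Then \eqref{E-round} gives $t_2-t_1\leq C(S+\sqrt{t_1-t_0})$. By induction over the rounds, their total duration is at most $CS$. If $\cG$ is strongly connected, one interval of constant sign is enough. The first part of Lemma \ref{L-cos} then lets us take $t_2=t_1+C_\Lambda/a$ in every round.
\end{proof}

To state the consequences, we use the following notation. For a function $f\geq0$ on $[0,\infty)$ and a number $r\geq0$, we write $f\preceq(r,\omega)$ if the following hold with some constant $C$:
\begin{enumerate}
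\item[(P1)] $\sup f\leq\gamma_C(\rho)$ for every $\rho>0$ with $\rho\geq r+\omega(0)$;
\item[(P2)] $\limsup_{t\to\infty}f(t)\leq\gamma_C(\rho)$ for every $\rho>0$ with $\rho\geq\omega(\infty)$, and $\limsup_{t\to\infty}f(t)\leq C\omega(\infty)$ if $\cG$ is strongly connected;
\item[(P3)] $\rate(f)\geq\rate(\omega)$;
\item[(P4)] if $\omega$ vanishes for large $t$, then so does $f$.
\end{enumerate}

\begin{lem}\label{L-scalar}
Every scalar network satisfies $D\preceq(D(0),\omega)$.
\end{lem}
\begin{proof}
If $\rate(\omega)=0$, then (P3) follows from (P1). So we may assume $\rate(\omega)>0$ when proving (P3).

\emph{Case $a>0$.} Property (P4) and the linear bound in (P2) follow directly from Lemma \ref{L-key}. Choose $C_2$ such that
\[
\log C_1+aC_1(2l+\sqrt X)\leq X/2\qquad\text{for all } l\geq1,\ X\geq C_2l.
\]
Let $\rho>0$, $\rho\geq\omega(t_0-\Theta)$ and $l:=1+\sqrt{|\log\rho|}$. Suppose that $D(t_0)\leq\rho e^X$ with $X\geq C_2l$. Then $T:=C_1(2l+\sqrt X)$ is admissible in Lemma \ref{L-key}, and $C_1e^{aT}\leq e^{X/2}$. That lemma and \eqref{E-D} yield
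\begin{equation}\label{E-halving}
D(t_0+T)\leq\rho e^{X/2},\qquad \sup_{[t_0,t_0+T]}D\leq(1+2C_0)\rho e^{3X/2}.
\end{equation}
Iterating \eqref{E-halving} from $t_0=0$ with $X=C_2l$ proves (P1).

For (P2), let $\rho>\omega(\infty)$. Choose $t_0$ with $\omega(t_0-\Theta)\leq\rho$, and start with a sufficiently large $X$. Each use of \eqref{E-halving} replaces $X$ by $\max\{X/2,C_2l\}$, so $X=C_2l$ after finitely many steps. This gives the bound in (P2). The case $\rho=\omega(\infty)>0$ follows by continuity of $\gamma_C$.

For (P3), let $0<\lambda<\rate(\omega)$. For large $t_0$ we may take $\rho=e^{-\lambda t_0}$ in Lemma \ref{L-key}. Since $D$ is bounded, we may also take $T=2C_1\sqrt{\lambda t_0}$. Then $D(t_0+T)\leq C_1e^{aT-\lambda t_0}$. Every large $t$ has the form $t_0+T$ with $t_0/t\to1$, so $\rate(D)\geq\lambda$.

\emph{Case $a\leq0$.} We first recall the contraction of asynchronous averaging \cite[Section 7.3]{BT}. If all descriptions in $(t_0,t_0+T_*]$ are the mean, then
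\begin{equation}\label{E-mean}
\diam Z(t_0+T_*)\leq(1-2^{-1-2N\kappa})\diam Z(t_0).
\end{equation}
To see this, assume $\diam Z(t_0)>0$ and fix a root $i_0$. After an affine change, $Z(t_0)$ has minimum $0$ and maximum $1$, and $z_{i_0}(t_0)\geq1/2$. Let $n(t)$ count the updates in $(t_0,t]$. An update keeps at least half of each of its two arguments. By induction on $k$, as in Lemma \ref{L-maxmin}, a vertex at distance $k$ from $i_0$ has value at least $2^{-1-n(t)}$ for $t\in[t_0+2k\Theta,t_0+T_*]$. Since $n(t_0+T_*)\leq2N\kappa$, we obtain \eqref{E-mean}.

By \eqref{E-rule2}, every update after time $k^2$ can be written as $y_i(t)=(y_i(t^-)+q')/2$ with $q'\in\{q,q+v,q-v\}$ and $|q'-q|\leq e^{-\sqrt k}$. For $t_0\geq k^2$ we can therefore use \eqref{E-D} with the mean as the description of every update and with $\rho=\omega(t_0-\Theta)+e^{-\sqrt k}$. Applying \eqref{E-D} and \eqref{E-mean} on successive intervals of length $T_*$, we get
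\begin{equation}\label{E-neutral}
D(t)\leq Ce^{-c(t-k^2)}D(k^2)+C\omega(k^2-\Theta)+Ce^{-\sqrt k}\qquad(t\geq k^2).
\end{equation}
If $k\equiv0\pmod3$ and $t\in J_k$, then $q'=q$ and the last term can be omitted.

Letting $t\to\infty$ and then $k\to\infty$ proves (P2) with a linear gain. For (P1), take $k=\lceil(\log\rho)^2\rceil$, so that $e^{-\sqrt k}\leq\rho$. Using \eqref{E-D} on $[0,k^2]$ and \eqref{E-neutral} afterwards gives $\sup D\leq C\rho(1+|\log\rho|)^4$, which implies (P1).

Finally, let $\rate(\omega)>0$, which includes the situation of (P4). Let $k\equiv1\pmod 3$ be large. The estimate \eqref{E-neutral} on $J_{k-1}$, without its last term, gives $D(k^2)=O(e^{-ck})$. By \eqref{E-D} and \eqref{E-jump}, all updates in $J_k\cup J_{k+1}$ have $|v|=O(e^{-ck})$, and so $|v|\leq e^{-\sqrt{k+1}}$. Hence they are described by the maximum on $J_k$ and by the minimum on $J_{k+1}$. Both intervals are longer than $T_*$. Lemmas \ref{L-comparison} and \ref{L-maxmin}, with $t_0=k^2$, show that $Z((k+2)^2)$ is a single point. Therefore
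\[
D(t)\leq2C_0(1+t-k^2)\,\omega(k^2-\Theta)\qquad\text{for } t\geq(k+2)^2.
\]
This proves (P4). Taking the largest admissible $k$ for each $t$, we have $k^2/t\to1$, and (P3) follows.
\end{proof}

\begin{thm}\label{T-main}
Consider the system \eqref{E-plant} with the communication model of Section II-C (common clock, bounded delays, bounded perturbations), and let Assumption \ref{A-main} hold. Let $\tau_1,\dots,\tau_N>0$ be arbitrary. For all initial states, the protocol \eqref{E-controller}, \eqref{E-trigger}, \eqref{E-update} has the following properties.
\begin{enumerate}
\item[(i)] For all $i$ and $k$ with $t_k^i<\infty$, we have $t^i_{k+1}-t^i_k\geq\tau_i$.
\item[(ii)] There is a constant $C$, depending only on $A,B,K,Q,N,\delta$ and the $\tau_i,\bar\tau_i$, such that for every $\rho>0$,
\begin{align*}
\Delta(0)+\eps(0)\leq\rho\quad&\Longrightarrow\quad\sup_{t\geq0}\Delta(t)\leq\gamma_C(\rho),\\
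\eps(\infty)\leq\rho\quad&\Longrightarrow\quad\limsup_{t\to\infty}\Delta(t)\leq\gamma_C(\rho).
\end{align*}
In particular, bipartite consensus is achieved whenever $\eps(t)\to0$. If $\cG$ is strongly connected, then $\limsup_{t\to\infty}\Delta(t)\leq C\eps(\infty)$.
\item[(iii)] $\rate(\Delta)\geq\min\{\lambda_K,\rate(\eps)\}$.
\item[(iv)] If $\eps(t)=0$ for large $t$, then there are $T\geq0$ and $\xi,\xi_1,\dots,\xi_N\in\R^n$ such that
\[
x_i(t)=\sigma_ie^{At}\xi+e^{(A-BK)t}\xi_i\qquad(t\geq T),
\]
and every agent with $\bar\tau_i=\infty$ broadcasts only finitely many times.
\item[(v)] The protocol is diffusive. If there are no perturbations and $x_i(0)=\sigma_i\xi$ for all roots $i$, then $u_i\equiv0$ and $x_i(t)=\sigma_ie^{At}\xi$ for all roots.
\end{enumerate}
\end{thm}
\begin{proof}
Property (i) holds by \eqref{E-trigger}.

\emph{Step 1: removing the signs.} Fix a sign $\vs$ and put $Y_i(t):=P(t)p_i^{\vs\sigma_i}(t)$. Since $\vs\sigma_i\sgn(w_{ij})=\vs\sigma_j$, the rule \eqref{E-update} compares $p_i^{\vs\sigma_i}$ only with predictors of the registers $p_j^{\vs\sigma_j}$. By \eqref{E-flow} and \eqref{E-P}, we have $\|\dot Y_i-MY_i\|\leq C\eps(t)$ between updates. At an update of $(j,i)$, let $\mathbf q:=P(t)(\hat p_{ij}^{\vs\sigma_j}(t)-\vs\sigma_i\nu_i(t))$. With $s$ as in Lemma \ref{L-recent},
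\begin{equation}\label{E-vector}
[Y_i(t)-Y_i(t^-)]_\ell=\varphi_{a_\ell}\big(t,[\mathbf q-Y_i(t^-)]_\ell\big),\qquad
\|\mathbf q-e^{M(t-s)}Y_j(s)\|\leq C\eps(t-\Theta).
\end{equation}

\emph{Step 2: induction over the coordinates.} Define
\[
E_\ell(t):=\sup\big\{\big|[Y_i(t)-e^{M(t-s)}Y_j(s)]_\ell\big|: i,j\in\cV,\ s\in I_t\big\}.
\]
We prove $E_\ell\preceq(\Delta(0),\eps)$ for $\ell=n,n-1,\dots,1$. Assume this for all $k>\ell$. With a sufficiently large constant $C_3$, put
\[
\omega_\ell(t):=C_3\Big(\eps(t-\Theta)+\sum_{k>\ell}\ \sup_{r\geq(t-\Theta)_+}E_k(r)\Big).
\]
This function is finite, nonincreasing and constant for $t\leq0$, and $\omega_\ell\preceq(\Delta(0),\eps)$.

Write $a=a_\ell$. Let $\zeta$ be the continuous solution of $\dot\zeta=a\zeta+\sum_{k>\ell}M_{\ell k}[Y_1]_k$ with $\zeta(0)=0$, and put $y_i:=[Y_i]_\ell-\zeta$. Between updates,
\[
|\dot y_i-ay_i|\leq C\eps(t)+\sum_{k>\ell}|M_{\ell k}|\,\big|[Y_i-Y_1]_k\big|\leq\omega_\ell(t).
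\]
For $s\in I_t$, variation of constants gives
\begin{equation}\label{E-voc}
[e^{M(t-s)}Y_j(s)]_\ell-\zeta(t)=e^{a(t-s)}y_j(s)+\int_s^te^{a(t-r)}\sum_{k>\ell}M_{\ell k}\big[e^{M(r-s)}Y_j(s)-Y_1(r)\big]_k\,dr.
\end{equation}
The last bracket has modulus at most $E_k(r)$, because $s\in I_r$. By \eqref{E-vector} and \eqref{E-voc}, the relation \eqref{E-scalar} holds with $q=[\mathbf q]_\ell-\zeta(t)$ and error $\omega_\ell$. So the $y_i$ form a scalar network.

Its spread $D_\ell$ satisfies $D_\ell(0)\leq\|Q\|\Delta(0)$, and $D_\ell\preceq(D_\ell(0),\omega_\ell)$ by Lemma \ref{L-scalar}. Composing the gains, we obtain $D_\ell+\omega_\ell\preceq(\Delta(0),\eps)$. By \eqref{E-voc}, $E_\ell\leq D_\ell+\omega_\ell$. This completes the induction.

\emph{Step 3: returning to the states.} Let $W$ be the sum of $D_\ell+\omega_\ell$ over all $\ell$ and both signs $\vs$. Then $W\preceq(\Delta(0),\eps)$. Since $P(t)^{-1}$ is bounded,
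\[
\|p_i^{\vs\sigma_i}(t)-p_j^{\vs\sigma_j}(t)\|\leq CW(t).
\]
By \eqref{E-jump}, the jumps of $p_i^\pm$ and $\chi_i$ at time $t$ are also at most $CW(t)$. From \eqref{E-flow},
\begin{equation}\label{E-back}
\sigma_ix_i=\tfrac12\big(p_i^{\sigma_i}-p_i^{-\sigma_i}\big)-\sigma_i\chi_i .
\end{equation}
Moreover $\chi_i(0)=0$, and $\dot\chi_i=(A-BK)\chi_i$ between updates. Hence
\[
\Delta(t)\leq CW(t)+C\sum_{r\leq t}\|e^{(A-BK)(t-r)}\|\,W(r),
\]
where the sum runs over the updates. There are at most $\kappa$ of them in each interval of length $\Theta$, and $\|e^{(A-BK)t}\|=O(e^{-\lambda t})$ for every $\lambda<\lambda_K$. It follows that $\sup\Delta\leq C\sup W$, that $\limsup\Delta\leq C\limsup W$, and that $\rate(\Delta)\geq\min\{\lambda_K,\rate(W)\}$. This proves (ii) and (iii).

In the situation of (iv), both $W$ and $\eps$ vanish on some interval $[T,\infty)$. On this interval there are no jumps, and $p_i^{\vs\sigma_i}(t)=e^{At}\xi^\vs$ with $\xi^\vs$ independent of $i$. The formula for $x_i$ follows from \eqref{E-back} with $\xi=(\xi^+-\xi^-)/2$. If agent $i$ broadcasts at a time $t^i_k\geq T$, then $e_i^\pm\equiv0$ afterwards. So $f^k_i$ never becomes positive, and this broadcast is the last one when $\bar\tau_i=\infty$.

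For (v), add $\sigma_ie^{At}\xi$ to every $x_i(t)$ and leave the $\eta_i^\pm$ unchanged. Both $p_i^\vs$ and $\hat p_{ij}^{\,\vs\sgn(w_{ij})}$ then change by $\vs\sigma_ie^{At}\xi$. The arguments of $\Phi$ and the errors $e_i^\pm$ are unchanged, so we obtain a solution with the same inputs and triggering times. Thus the protocol is diffusive, and the last claim reduces to the case $\xi=0$. That case holds because roots listen only to roots and $\Phi(t,0)=0$.
\end{proof}

\begin{rem}
In the setting of \cite{CTC}, take $\bar\tau_i=\infty$. The thresholds $h_i(t)=e^{-\lambda_Kt}$ give $\rate(\Delta)\geq\lambda_K$, and $h_i\equiv0$ gives the same bound with finitely many broadcasts. If $(A,B)$ is controllable, the asymptotic rate and the MIETs can therefore be prescribed independently of each other and of the graph.
\end{rem}

\begin{rem}
Long silences must be paid for in the constants. Consider two scalar agents with $A=a>0$, zero initial states and the single edge $(1,2)$, under any protocol in which agent 1 applies no input. The disturbances $d_1\equiv\rho$ and $d_1\equiv-\rho$ look the same to agent 2 before time $\tau_1$. For one of them, $\Delta(\tau_1)\geq\rho(e^{a\tau_1}-1)/a$. We also note that the sum $\eta_i^++\eta_i^-$, which does not appear in the formula for $u_i$, may grow like a free motion of the agent, as the states and predictors do.
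\end{rem}

We finish by explaining why the protocol is nonlinear. The following observation is of the same kind as the limitations found in \cite{YX,TBS}. Let the agents on the undirected cycle with unit weights broadcast at the times $k\tau$, and let them all run the same linear time-invariant sampled-data controller of any finite order. The joint states $X_i$ of plant and controller then satisfy
\begin{equation}\label{E-linear}
X_i(k+1)=F_0X_i(k)+F_1\big(X_{i-1}(k)+X_{i+1}(k)\big),\quad X_i(0)=H_0x_i(0),\quad x_i(k\tau)=H_1X_i(k).
\end{equation}
The control law of \cite{CTC} with periodic broadcasts has this form.

\begin{prop}\label{P-linear}
Suppose that the matrices in \eqref{E-linear} do not depend on $N$, and that equal initial states $\xi$ produce the free motion $e^{k\tau A}\xi$. If $A$ has an eigenvalue with positive real part, then for every large $N$ the disagreement is unbounded for some initial states.
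\end{prop}
\begin{proof}
Put $G_\theta:=F_0+2\theta F_1$. By hypothesis, $H_1(zI-G_1)^{-1}H_0=(zI-e^{\tau A})^{-1}$. Take a small disc in $\{|z|>1\}$ centered at an eigenvalue of $e^{\tau A}$, whose boundary avoids the spectra of $G_1$ and $e^{\tau A}$. The integral of $H_1(zI-G_\theta)^{-1}H_0$ over this boundary is nonzero for $\theta=1$, and hence for $\theta$ near $1$. For such $\theta$ the function has a pole in $\{|z|>1\}$, so $H_1G_\theta^kH_0\xi$ is unbounded in $k$ for some $\xi$. With $\theta=\cos(2\pi/N)$, the initial states $x_i(0)=\cos(2\pi i/N)\xi$ give $x_i(k\tau)=\cos(2\pi i/N)H_1G_\theta^kH_0\xi$.
\end{proof}

\section{An example}
We illustrate the mechanism by an example that can be computed exactly by hand. Take three scalar agents with $A=B=1$ and $K=2$. The edge $(1,2)$ is negative, and the edges $(2,3)$ and $(3,2)$ are positive. Thus agent 1 is the only root, and $\sigma=(1,-1,-1)$. Let $x(0)=(1,0,0)$, $\tau_i=10$, $\bar\tau_i=\infty$ and $h_i\equiv0$. All delays equal $1/4$, and there are no perturbations. Agent 2 serves agent 1 at the half-integers and agent 3 at the integers. During one MIET, a disagreement grows by the factor $e^{10}$.

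Every register equals $e^t$ times $0$ or $\pm1$, and $e^{-t}(p_1^+,p_1^-)=(1,-1)$ throughout. Every nonzero gap at an update has $|v|=e^t$. So \eqref{E-rule1} selects the maximum for $t<\pi^2/4\approx2.47$, then the minimum until $9\pi^2/4\approx22.21$, and then the maximum until $25\pi^2/4\approx61.69$. Table \ref{tb1} lists all jumps and broadcasts.

\begin{table}[htbp]
\caption{All jumps and broadcasts in the example}\label{tb1}
\centering
\begin{tabular}{c|ccc}
$t$ & $e^{-t}(p_2^+,p_2^-)$ & $e^{-t}(p_3^+,p_3^-)$ & broadcasting agents\\
\hline
$0$ & $(0,0)$ & $(0,0)$ & $1,2,3$\\
$0.5$ & $(0,1)$ & $(0,0)$ & none\\
$2.5$ & $(-1,1)$ & $(0,0)$ & none\\
$3$ & $(-1,0)$ & $(0,0)$ & none\\
$10$ & $(-1,0)$ & $(0,0)$ & $2$\\
$11$ & $(-1,0)$ & $(-1,0)$ & $3$\\
$22.5$ & $(-1,1)$ & $(-1,0)$ & $2$\\
$23$ & $(-1,1)$ & $(-1,1)$ & $3$\\
\hline
\end{tabular}
\end{table}

The first maximum phase is too short: at $t=3$, an old value of agent 3 overwrites the correct value of $p_2^-$. The surviving gap keeps growing and reaches a longer maximum phase, which removes it. After seven broadcasts in total, the network is silent forever. We have $x_1(t)=e^t$ and $x_i(t)=-e^t+O(e^{-t})$ for $i=2,3$.

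\section{Conclusion}
For identical stabilizable linear agents with a common clock and bounded delays, on a fixed structurally balanced digraph with a spanning tree, bipartite consensus places no upper limit on the MIET. One protocol, designed without global information, converges at an asymptotic rate that does not deteriorate with the graph or the MIETs, and it is robust to bounded perturbations. We have not tried to optimize the transient constants. We also leave open whether a protocol with messages of fixed dimension can achieve a linear gain on all digraphs with a spanning tree.

\end{document}
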